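# Distributionally Robust Markov Decision Processes as Exact Confidence Bounds

Claude

*Autonomous unpublished manuscript*

We consider Markov decision processes whose parameters are estimated from data. The nested-set model of Xu and Mannor reads confidence sets for the separate parameters as probability statements, and combines them as if the parameters were independent random variables. We ask what the result guarantees about the true system, whose parameters are fixed. For any number of binomial parameters with Clopper–Pearson sets, we prove that the worst-case $(1-\alpha)$-quantile of the cost is a $(1-\alpha)$ confidence bound on the true cost, provided that the cost is convex in the logarithms of the parameters or in one of several other scales. This holds for every sample size and every $\alpha$, with no union bound and no correction term. Without convexity the coverage can tend to zero. For an arbitrary finite Markov decision process, we show that a tangent majorant restores the guarantee. The resulting bound is obtained by backward induction and, given a small pilot sample, agrees to first order with the efficient normal bound.

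*Key words:* Markov decision process, distributional robustness, nested confidence sets, finite-sample guarantee.

*MSC subject classification:* Primary: 90C40; Secondary: 62F25, 60E15, 90B25.

## 1. Introduction.

A robust Markov decision process (MDP) evaluates a strategy under the worst parameters in an uncertainty set (Nilim and El Ghaoui [16], Iyengar [11]). If that set contains the true parameters with high probability, the robust value is a guarantee about the true system. Such a guarantee is expensive, because it covers all parameters at once and lets all estimation errors point in the harmful direction.

Xu and Mannor [21] proposed a less conservative model. Each state has a nested family of sets, one for each confidence level. A distribution of the parameters is admissible if it gives every set at least its stated probability and makes the states independent. They motivate the model by estimation from samples, and offer it as an answer to the problem of selecting uncertainty sets.

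This motivation leaves a gap. A confidence level is a probability over samples, not over parameters. In general, treating it as the latter and multiplying across parameters can assign high probability to false statements (Balch, Martin and Ferson [2], Martin [15]). It is therefore unclear whether the model keeps any of the guarantee that made the robust approach attractive. The same question arises for the percentile criterion of Delage and Mannor [6], whose guarantee is relative to a prior.

Existing model-based guarantees do not close the gap. Normal approximations and the bootstrap give margins of the right size, but are valid only in the limit (Mannor et al. [14], Su, Banerjee and Klabjan [18]). Joint likelihood regions and simultaneous confidence sequences grow with the number of parameters (Wiesemann, Kuhn and Rustem [20], Kueffner et al. [12]). The bound of Li, Kuhn and Sutter [13] has an optimal error exponent, but its finite-sample form has a dimension-dependent prefactor.

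In this paper we close the gap for models driven by unknown binomial probabilities. These include all finite MDPs with unknown transitions, and the nested-set model with unknown levels. We call a confidence bound *exact* if its coverage is at least the nominal one at every sample size. Our results are as follows.

1. Build the admissible distributions from the ordinary Clopper–Pearson intervals. Then the worst-case quantile of every suitably convex cost is an exact confidence bound, however many parameters there are (Theorem 3.1). All polynomials with nonnegative coefficients qualify.
2. For increasing additive costs, convexity in the logarithms is also necessary. Without it, the coverage can tend to zero in a very simple MDP (Theorem 3.2).
3. Every finite MDP has a convex majorant to which the guarantee applies, even with cycles, shared parameters and adaptively collected data (Theorem 4.1). With a small pilot sample, nothing is lost to first order (Theorem 4.2). With $k$ parameters, the margin can be $\sqrt k$ times smaller than the robust margin.

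Throughout, the strategy is chosen independently of the data that certify it, for instance from the pilot sample.

The underlying statistical question is old. Confidence limits for a product of binomial parameters go back to Buehler [3]. The random intervals that we use are due to Dempster [7], and their propagation through a function was studied by Balch [1]. For two samples the construction gives the *melded* intervals of Fay, Proschan and Brittain [9], who conjectured that they are exact.

The closest earlier work is the proof of Gaffke's conjecture [10] by Vlassis and Thomas [19]. It concerns a linear statistic of independent nonnegative observations. We take from it the idea of comparing a product measure with measures carried by chains, and of using log-concavity to insert a step into a chain. For constant rates, our Lemma 3.2 is a Poisson limit of their theorem. What is new is that the rates may depend arbitrarily on the counts, which we prove by a maximum principle for a longest-path problem. This extension reaches the logarithmic scale, and with it the products of probabilities that make up the cost of an MDP. Working in that scale is familiar from geometric programming for parametric MDPs (Cubuktepe et al. [5]).

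Section 2 describes the model and the data. Sections 3 and 4 treat convex costs and general MDPs, respectively. Section 5 concludes.

## 2. Preliminaries.

Bold letters denote vectors, and $\mathbf e_j$ is the $j$th unit v vector. We work with nonnegative costs, since bounded rewards can be subtracted from a constant. The unknown parameter is $\boldsymbol\theta\in[0,1]^k$, and its true value is $\boldsymbol\theta^*$. We refer to $\theta_j$ as the probability of heads of *coin* $j$.

A *coin-driven uncertain MDP* has finite state and action sets, an initial state $s^{\rm ini}$, a horizon $T\le\infty$ and a discount factor $\gamma\in(0,1]$, with $\gamma<1$ if $T=\infty$. Each state $s$ has a finite binary tree whose internal nodes are labelled by coins. A coin may appear at many nodes and many states. At each visit to $s$, fresh tosses select a leaf $i$. The transition probabilities and costs $(\mathbf p_s,\mathbf c_s)$ are then chosen adversarially from a known nonempty compact set $\mathcal P_s^i$.

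For $\mathbf h,\bar{\mathbf h}\in[0,\infty]^k$, let $w_{s,i}(\mathbf h,\bar{\mathbf h})$ be the product, along the branch leading to leaf $i$, of $h_j$ for each head and $\bar h_j$ for each tail of coin $j$. We use the convention $0\cdot\infty=0$. Fix a Markov randomized strategy $\pi$. For $T<\infty$, put $v_{T+1}=0$ and

$$
v_t(s)=\sum_i w_{s,i}(\mathbf h,\bar{\mathbf h})\sup_{(\mathbf p_s,\mathbf c_s)\in\mathcal P_s^i}\ \sum_a\pi_t(a|s)\Big[c(s,a)+\gamma\sum_{s'}p(s'|s,a)v_{t+1}(s')\Big].\tag{1}
$$

Let $G(\mathbf h,\bar{\mathbf h})\triangleq v_1(s^{\rm ini})$. For $T=\infty$, let $G$ be the increasing limit of its finite-horizon versions. The function $G$ is nondecreasing in all arguments. The worst-case expected cost of $\pi$ is

$$u(\boldsymbol\theta)\triangleq G(\boldsymbol\theta,\mathbf 1-\boldsymbol\theta),$$

which is continuous on $[0,1]^k$.

**Example 2.1 (Nested sets with unknown levels).** Let $\mathcal P_s^1\subseteq\dots\subseteq\mathcal P_s^n$ and $\mathcal P_s^0=\emptyset$. Suppose that the parameters of state $s$ are drawn at each visit from an unknown distribution on $\mathcal P_s^n$. Let coin $(s,i)$ show heads when a draw outside $\mathcal P_s^{i-1}$ is also outside $\mathcal P_s^i$. Then $w_{s,i}(\boldsymbol\theta,\mathbf 1-\boldsymbol\theta)=\lambda_{s,i}-\lambda_{s,i-1}$, where $\lambda_{s,i}$ is the probability of $\mathcal P_s^i$. Thus (1) is the evaluation recursion of [21], and $u(\boldsymbol\theta^*)$ bounds the true expected cost from above.

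**Example 2.2 (Unknown transitions).** In an ordinary finite MDP, insert an auxiliary state after each state-action pair. Let its leaves be the possible successors, with singleton sets $\mathcal P_s^i$, and discount each half-step by $\sqrt\gamma$. Then $u(\boldsymbol\theta^*)$ is the true expected cost.

**Assumption 2.1.**

*(i) Each coin $j$ has an infinite sequence of independent tosses with probability of heads $\theta_j^*$, and the sequences of different coins are independent.*

*(ii) The strategy and the sample sizes $N_1,\dots,N_k$ are chosen independently of these sequences.*

Data from a simulator or from trajectories fit part (i): whenever the experiment uses a coin, it reads that coin's next toss. We condition on the choices in part (ii) and treat them as fixed. Let $X_j$ be the number of heads among the first $N_j$ tosses of coin $j$. In Section 3 all these tosses are observed. Section 4 allows some to be missing.

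For each $j$, let $U_{j,1}<\dots<U_{j,N_j}$ be the order statistics of $N_j$ uniform variables on $[0,1]$, independent across $j$ and of the data. Put $U_{j,0}=0$, $U_{j,N_j+1}=1$, and

$$L_j\triangleq U_{j,X_j},\qquad R_j\triangleq U_{j,X_j+1}.$$

Given the data, let $r_j(\lambda)$ be the $\lambda$-quantile of $R_j$, and $l_j(\lambda)$ the $(1-\lambda)$-quantile of $L_j$. Then $[0,r_j(\lambda)]$ and $[l_j(\lambda),1]$ are the one-sided intervals of Clopper and Pearson [4] at confidence level $\lambda$. Both families are nested in $\lambda$.

## 3. Exact confidence bounds: convex case.

This section proves that the distributionally robust quantile of a convex cost is an exact confidence bound. We then discuss its computation and show that convexity cannot be dropped.

Following [21], we admit every product distribution that respects the confidence levels:

$$
\mathcal C(\mathbf X)\triangleq\Big\{\bigotimes_{j=1}^k\mu_j\ \Big|\ \mu_j\big([0,r_j(\lambda)]\big)\ge\lambda,\ \ \mu_j\big([l_j(\lambda),1]\big)\ge\lambda,\ \ \forall j,\ \forall\lambda\in(0,1)\Big\}.
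$$

Equivalently, each $\mu_j$ lies between the conditional laws of $L_j$ and $R_j$ in the stochastic order. Using only finitely many levels enlarges the set, and so preserves the guarantee below.

**Definition 3.1.** *For a Borel function $g$ on $[0,1]^k$ and $\alpha\in(0,1)$, the* distributionally robust bound *is*

$$B_\alpha(\mathbf X)\triangleq\inf\Big\{b\in\mathbb R\ \Big|\ \sup_{\mu\in\mathcal C(\mathbf X)}\mu(g>b)\le\alpha\Big\}.$$

**Definition 3.2.** *A* scale *is a continuously differentiable function $\psi:(0,1)\to\mathbb R$ such that $\psi'>0$, $\theta\psi'(\theta)$ is nondecreasing, and $(1-\theta)\psi'(\theta)$ is nonincreasing. A function $g:(0,1)^k\to\mathbb R$ is* scale-convex *if it is a convex function of $(\psi_1(\theta_1),\dots,\psi_k(\theta_k))$ for some scales $\psi_1,\dots,\psi_k$. We extend $g$ to $[0,1]^k$ by upper limits.*

The functions $\theta$, $\log\theta$, $-\log(1-\theta)$ and $\log\frac{\theta}{1-\theta}$ are all scales.

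**Theorem 3.1.** *Under Assumption 2.1, let $g$ be scale-convex. Then for all $k$, all $N_1,\dots,N_k$, all $\boldsymbol\theta^*\in(0,1)^k$ and all $\alpha\in(0,1)$,*

$$\mathbb P\big(g(\boldsymbol\theta^*)\le B_\alpha(\mathbf X)\big)\ge1-\alpha.$$

*Proof.* The argument has three parts. We first prove an inequality for independent pure birth processes. Viewing each binomial sample as such a process then gives the result for monomials. Finally, we show that a scale-convex function is supported by the logarithm of a monomial.

Let $J$ be a finite set. For $j\in J$, let $Z_j(\cdot)$ be a continuous-time Markov chain on $\{0,\dots,N_j\}$ that starts at $0$ and jumps from $m$ to $m+1$ at rate $q_j(m)$. Here $q_j(m)>0$ for $m<N_j$ and $q_j(N_j)=0$. The chains are independent. Fix times $t_j\ge0$ and put

$$\mathbf Z\triangleq(Z_j(t_j))_{j\in J},\qquad \bar t\triangleq\sum_{j\in J}t_j,\qquad\Lambda\triangleq\prod_{j\in J}\{0,\dots,N_j\}.$$

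For $\mathbf x\in\Lambda$, let $F_{\mathbf x}$ be the distribution function of a sum of independent exponential variables with rates $q_j(m)$, for $j\in J$ and $0\le m<x_j$. Thus $F_{\mathbf 0}=1$ on $[0,\infty)$. For $\mathbf x\neq\mathbf 0$ the sum has a density $f_{\mathbf x}$, which is positive and continuous on $(0,\infty)$.

**Lemma 3.1.** *The following hold on $(0,\infty)$ whenever all indices belong to $\Lambda$.*

*(i) $f_{\mathbf y+\mathbf e_i}=q_i(y_i)\,(F_{\mathbf y}-F_{\mathbf y+\mathbf e_i})$.*

*(ii) If $\mathbf y\ne\mathbf 0$ and $i\neq j$, then $f_{\mathbf y+\mathbf e_i}\,f_{\mathbf y+\mathbf e_j}\ge f_{\mathbf y}\,f_{\mathbf y+\mathbf e_i+\mathbf e_j}$.*

*Proof.* With $q=q_i(y_i)$, both sides of (i) equal $q\int_{[0,t]}e^{-q(t-z)}\,dF_{\mathbf y}(z)$ at $t$.

For (ii), extend $f_{\mathbf y}$ by zero to the negative axis. It is log-concave, because a convolution of log-concave densities is log-concave (Prékopa [17]). Hence, for $z,z'\ge0$,

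$$f_{\mathbf y}(t-z)\,f_{\mathbf y}(t-z')\ge f_{\mathbf y}(t)\,f_{\mathbf y}(t-z-z').$$

Integrate over $z$ and $z'$ against the exponential densities with rates $q_i(y_i)$ and $q_j(y_j)$. □

Call $A\subseteq\Lambda$ *increasing* if $\mathbf y\in A$, $\mathbf x\in\Lambda$ and $\mathbf x\ge\mathbf y$ imply $\mathbf x\in A$. The next lemma is the main step. It says that, in order to reach $A$, dividing a time budget among the chains in advance is never better than committing to one target in $A$ and pooling the budget.

**Lemma 3.2.** *For every nonempty increasing set $A\subseteq\Lambda$,*

$$\mathbb P(\mathbf Z\in A)\le\max_{\mathbf x\in A}F_{\mathbf x}(\bar t).$$

*Consequently, $\mathbb P\big(F_{\mathbf Z}(\bar t)\le\alpha\big)\le\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* The second claim follows from the first, since $\{\mathbf x\mid F_{\mathbf x}(\bar t)\le\alpha\}$ is increasing.

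Run the chains one after another, chain $j$ for time $t_j$. This gives a Markov process $\mathbf Y(t)$, $0\le t\le\bar t$, with $\mathbf Y(0)=\mathbf 0$ and $\mathbf Y(\bar t)=\mathbf Z$. For each $\mathbf x\in\Lambda$, let $\phi_t(\mathbf x)$ be the probability that this process ends in $A$ when started from $\mathbf x$ at time $t$. Two copies of a birth process can be coupled so that they move together once they meet. Hence $\phi_t$ is nondecreasing on $\Lambda$. While chain $j$ is running, the backward equation is

$$\partial_t\phi_t(\mathbf x)=-q_j(x_j)\big(\phi_t(\mathbf x+\mathbf e_j)-\phi_t(\mathbf x)\big),\tag{2}$$

where the right side is zero if $x_j=N_j$.

A *path* $\sigma$ is a sequence $\mathbf 0=\mathbf x^0,\mathbf x^1,\dots,\mathbf x^K=(N_j)_{j\in J}$ in which each step adds a unit vector. Define its length at time $t$ by

$$
\begin{aligned}
\ell_t(\sigma)&\triangleq\phi_t(\mathbf 0)+\sum_{i=1}^K F_{\mathbf x^i}(t)\big(\phi_t(\mathbf x^i)-\phi_t(\mathbf x^{i-1})\big)\\
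&=\sum_{i=1}^K\big(F_{\mathbf x^{i-1}}(t)-F_{\mathbf x^i}(t)\big)\phi_t(\mathbf x^{i-1})+F_{\mathbf x^K}(t)\,\phi_t(\mathbf x^K).
\end{aligned}\tag{3}
$$

Let $H(t)\triangleq\max_\sigma\ell_t(\sigma)$. Since $F_{\mathbf x}(0)=0$ for $\mathbf x\ne\mathbf 0$, we have $H(0)=\phi_0(\mathbf 0)=\mathbb P(\mathbf Z\in A)$. Since $\phi_{\bar t}$ is the indicator of $A$, the length $\ell_{\bar t}(\sigma)$ equals $F_{\mathbf x}(\bar t)$ at the first point $\mathbf x$ of $\sigma$ in $A$. It therefore suffices to show that $H$ is nondecreasing.

The function $H$ is Lipschitz, being a maximum of finitely many Lipschitz functions. Take a time $t$ at which $H$ is differentiable and which lies in the interior of the running interval of some chain $j$. Almost every $t$ is of this kind. Let $\sigma$ be a longest path at time $t$. Then $H(\cdot)-\ell_{\cdot}(\sigma)$ has a minimum at $t$, so $H'(t)=\partial_t\ell_t(\sigma)$.

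From now on we suppress $t$. Use the first line of (3) for the terms in which $F$ is differentiated, and the second line together with (2) for those in which $\phi$ is differentiated. This gives $H'=\sum D(\mathbf y,\mathbf x)$, where the sum is over the steps $\mathbf y\to\mathbf x$ of $\sigma$ and

$$
D(\mathbf y,\mathbf x)\triangleq f_{\mathbf x}\big(\phi(\mathbf x)-\phi(\mathbf y)\big)-q_j(y_j)(F_{\mathbf y}-F_{\mathbf x})\big(\phi(\mathbf y+\mathbf e_j)-\phi(\mathbf y)\big).\tag{4}
$$

For a step in direction $j$, Lemma 3.1(i) gives $D=0$. The other steps form maximal runs $\mathbf y^0\to\dots\to\mathbf y^r$, along each of which coordinate $j$ has a constant value $m$. We show that every run contributes a nonnegative amount.

If $m=N_j$, the second term of (4) vanishes. The first is nonnegative because $\phi$ is nondecreasing.

If $m<N_j$, the run is followed by the step $\mathbf y^r\to\mathbf y^r+\mathbf e_j$. For $0\le i\le r$, let $\sigma_i$ be the path that takes this step early, at $\mathbf y^i$:

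$$\mathbf y^0\to\dots\to\mathbf y^i\to\mathbf y^i+\mathbf e_j\to\dots\to\mathbf y^r+\mathbf e_j,$$

and that agrees with $\sigma$ elsewhere. Thus $\sigma_r=\sigma$.

Fix $1\le i\le r$. Write $\mathbf y=\mathbf y^{i-1}$, $\mathbf x=\mathbf y^i$, $\mathbf y'=\mathbf y+\mathbf e_j$ and $\mathbf x'=\mathbf x+\mathbf e_j$. The paths $\sigma_i$ and $\sigma_{i-1}$ differ only in passing from $\mathbf y$ to $\mathbf x'$ through $\mathbf x$ or through $\mathbf y'$. By (3),

$$
\ell(\sigma_i)-\ell(\sigma_{i-1})=(F_{\mathbf x}-F_{\mathbf x'})\big(\phi(\mathbf x)-\phi(\mathbf y)\big)-(F_{\mathbf y'}-F_{\mathbf x'})\big(\phi(\mathbf y')-\phi(\mathbf y)\big).
$$

Let $q=q_j(m)$. The steps $\mathbf y\to\mathbf x$ and $\mathbf y'\to\mathbf x'$ have the same rate, which we call $\tilde q$. Lemma 3.1(i) gives

$$F_{\mathbf x}-F_{\mathbf x'}=\frac{f_{\mathbf x'}}{q},\qquad F_{\mathbf y'}-F_{\mathbf x'}=\frac{f_{\mathbf x'}}{\tilde q},\qquad F_{\mathbf y}-F_{\mathbf x}=\frac{f_{\mathbf x}}{\tilde q}.$$

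Setting $\Delta=(\phi(\mathbf x)-\phi(\mathbf y))/q-(\phi(\mathbf y')-\phi(\mathbf y))/\tilde q$, we obtain

$$\ell(\sigma_i)-\ell(\sigma_{i-1})=f_{\mathbf x'}\Delta,\qquad D(\mathbf y,\mathbf x)=qf_{\mathbf x}\Delta.$$

Therefore

$$D(\mathbf y^{i-1},\mathbf y^i)=\rho_i\big(\ell(\sigma_i)-\ell(\sigma_{i-1})\big),\qquad\text{where }\ \rho_i\triangleq q\,\frac{f_{\mathbf y^i}}{f_{\mathbf y^i+\mathbf e_j}}.$$

Put $\rho_0=0$. Clearly $\rho_1\ge\rho_0$. For $i\ge2$ we have $\mathbf y^{i-1}\neq\mathbf 0$, so Lemma 3.1(ii) gives $\rho_i\ge\rho_{i-1}$. Summation by parts now yields

$$\sum_{i=1}^rD(\mathbf y^{i-1},\mathbf y^i)=\sum_{i=1}^r(\rho_i-\rho_{i-1})\big(\ell(\sigma)-\ell(\sigma_{i-1})\big)\ge0,$$

because $\sigma$ is a longest path. Hence $H'\ge0$ almost everywhere, which proves the lemma. □

We return to the coins. A *monomial* is a function

$$M(\boldsymbol\theta)=\prod_{j\in J_+}\theta_j^{a_j}\prod_{j\in J_-}(1-\theta_j)^{a_j},$$

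where $J_+$ and $J_-$ are disjoint and the exponents $a_j$ are positive reals. Its *corner* is the random vector $\boldsymbol\Theta$ with $\Theta_j=L_j$ for $j\in J_-$ and $\Theta_j=R_j$ otherwise. The conditional law of $\boldsymbol\Theta$ given $\mathbf X$ belongs to $\mathcal C(\mathbf X)$.

**Lemma 3.3.** *Let $M$ be a monomial with corner $\boldsymbol\Theta$, and let $p(\mathbf X)\triangleq\mathbb P\big(M(\boldsymbol\Theta)\ge M(\boldsymbol\theta^*)\mid\mathbf X\big)$. Then $\mathbb P(p(\mathbf X)\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.*

*Proof.* Let $J=J_+\cup J_-$. If $J$ is empty, then $p=1$. Otherwise give each $j\in J$ a set of $N_j$ independent exponential clocks with mean $a_j$, and let $Z_j(t)$ count those that have rung by time $t$. This is a birth process with rates $q_j(m)=(N_j-m)/a_j$.

For $j\in J_+$, take $t_j=-a_j\log\theta_j^*$. Each clock rings by time $t_j$ with probability $1-\theta_j^*$, so we may identify $Z_j(t_j)$ with $N_j-X_j$. Given the data, $-a_j\log R_j$ is distributed as the time at which $N_j-X_j$ out of $N_j$ fresh clocks have rung. This is a sum of independent exponentials with rates $q_j(m)$, $m<Z_j(t_j)$.

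For $j\in J_-$, take $t_j=-a_j\log(1-\theta_j^*)$ and identify $Z_j(t_j)$ with $X_j$. The same description then holds for $-a_j\log(1-L_j)$.

Given the data, $-\log M(\boldsymbol\Theta)$ thus has distribution function $F_{\mathbf Z}$, while $-\log M(\boldsymbol\theta^*)=\bar t$. Hence $p(\mathbf X)=F_{\mathbf Z}(\bar t)$, and Lemma 3.2 applies. □

**Lemma 3.4.** *If $g$ is scale-convex and $\boldsymbol\theta^*\in(0,1)^k$, then there is a monomial $M$ such that*

$$g(\boldsymbol\theta)\ge g(\boldsymbol\theta^*)+\log\frac{M(\boldsymbol\theta)}{M(\boldsymbol\theta^*)},\qquad\forall\boldsymbol\theta\in[0,1]^k.$$

*Proof.* By convexity there is a subgradient $\boldsymbol\xi$ such that, on the open cube,

$$g(\boldsymbol\theta)\ge g(\boldsymbol\theta^*)+\sum_j\xi_j\big(\psi_j(\theta_j)-\psi_j(\theta_j^*)\big).$$

Definition 3.2 says that a scale $\psi$ is convex as a function of $\log\theta$, and that $-\psi$ is convex as a function of $\log(1-\theta)$. Hence

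$$
\psi(\theta)-\psi(\theta^*)\ge\theta^*\psi'(\theta^*)\log\frac{\theta}{\theta^*},\qquad
\psi(\theta^*)-\psi(\theta)\ge(1-\theta^*)\psi'(\theta^*)\log\frac{1-\theta}{1-\theta^*}.
$$

Apply the first inequality on $J_+=\{j\mid\xi_j>0\}$ and the second on $J_-=\{j\mid\xi_j<0\}$. The resulting bound extends to the closed cube because $M$ is continuous. □

We can now finish the proof of Theorem 3.1. Take $M$ from Lemma 3.4, and note that it does not depend on the data. If $B_\alpha(\mathbf X)<g(\boldsymbol\theta^*)$, then $\mu(g\ge g(\boldsymbol\theta^*))\le\alpha$ for every $\mu\in\mathcal C(\mathbf X)$. Taking for $\mu$ the law of the corner of $M$ gives

$$p(\mathbf X)\le\mathbb P\big(g(\boldsymbol\Theta)\ge g(\boldsymbol\theta^*)\mid\mathbf X\big)\le\alpha.$$

By Lemma 3.3, this happens with probability at most $\alpha$. □

Quantiles commute with continuous strictly increasing maps, so the theorem also covers such transformations of scale-convex functions.

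We turn to computation. If $g$ is monotone in each coordinate, the worst admissible distribution is the law of a single vector $\boldsymbol\Theta$: take $R_j$ where $g$ is nondecreasing and $L_j$ otherwise. Simulating this law requires no allowance for Monte Carlo error.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $g$ be monotone in each coordinate. Given the data, draw $m$ independent copies of $g(\boldsymbol\Theta)$. Their $i$th largest value is at least $g(\boldsymbol\theta^*)$ with probability at least $1-i/(m+1)$.*

*Proof.* Let $\tilde p=\mathbb P(g(\boldsymbol\Theta)\ge g(\boldsymbol\theta^*)\mid\mathbf X)$. If $\tilde p<\alpha$, then $B_\alpha<g(\boldsymbol\theta^*)$. Hence $\mathbb P(\tilde p<\alpha)\le\alpha$ for all $\alpha$, so $\tilde p$ is stochastically at least uniform. Let $\beta(z)$ be the probability that a binomial $(m,z)$ variable is less than $i$. Since $\beta$ is nonincreasing, the probability of failure is

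$$\mathbb E\,\beta(\tilde p)\le\int_0^1\beta(z)\,dz=\frac{i}{m+1}.\qquad\square$$

For example, the largest of nineteen simulated costs is an exact 95% bound, whatever the number of parameters.

**Example 3.1 (Uncertain costs and termination).** Consider an MDP with a cost-free absorbing goal. Suppose that each cost, and each transition probability between non-goal states, is a polynomial in $\boldsymbol\theta$ with nonnegative coefficients. For instance, $\theta_j$ may be the probability that an attempt to finish fails, or that a penalty is incurred. Summing over histories, the cost of any history-dependent strategy is a series of monomials in $\boldsymbol\theta$ with nonnegative coefficients. It is convex in $\log\boldsymbol\theta$, and so is any bounded supremum of such costs. Theorem 3.1 therefore applies to the cost itself.

**Example 3.2 (System reliability).** Consider a coherent system of independent components with failure probabilities $\theta_j$. Its failure probability is at most

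$$1-\prod_C\Big(1-\prod_{j\in C}\theta_j\Big),$$

where $C$ ranges over the minimal cut sets (Esary and Proschan [8]). Equality holds when the cut sets are disjoint. The expression is an increasing function of $\sum_C-\log(1-\prod_{j\in C}\theta_j)$, which is convex in $\log\boldsymbol\theta$. Propagating the beta variables $R_j$ through it thus gives an exact confidence bound for every coherent system.

**Example 3.3 (Contrasts).** Every linear combination of the $\theta_j$, of their logarithms or of their log-odds is scale-convex. The case $k=2$ shows that the melded intervals of [9] for a difference, ratio or odds ratio of proportions are exact. The theorem gives the same conclusion for any number of samples.

Before leaving the convex case, we show that the logarithmic scale marks the limit of validity.

**Theorem 3.2.** *Fix $\alpha\in(0,1)$ and a nondecreasing function $\varphi\in C^3[0,1]$. Let $g_k(\boldsymbol\theta)=\frac1k\sum_{j=1}^k\varphi(\theta_j)$ and $N_j=N$. The bound $B_\alpha$ is exact for all $k$, $N$ and $\boldsymbol\theta^*\in(0,1)^k$ if and only if $\varphi(e^y)$ is convex in $y<0$. Otherwise there are $N$ and $\theta$ such that its coverage at $(\theta,\dots,\theta)$ tends to zero as $k\to\infty$.*

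*Proof.* Sufficiency is Theorem 3.1. If convexity fails, choose $\theta\in(0,1)$ with $\varphi'(\theta)+\theta\varphi''(\theta)<0$. Averaging over both the data and the uniform variables gives

$$\mathbb ER_j=\frac{N\theta+1}{N+1},\qquad\mathbb ER_j^2=\frac{N(N-1)\theta^2+4N\theta+2}{(N+1)(N+2)}.$$

It follows that

$$\mathbb E(R_j-\theta)=\frac{1-\theta}{N}+O(N^{-2}),\qquad\mathbb E(R_j-\theta)^2=\frac{2\theta(1-\theta)}{N}+O(N^{-2}).$$

The fourth central moments of $X_j/N$, and of $R_j$ given $X_j$, are $O(N^{-2})$. Hence $\mathbb E|R_j-\theta|^3=O(N^{-3/2})$. By Taylor's formula,

$$\mathbb E\varphi(R_j)-\varphi(\theta)=\frac{1-\theta}{N}\big(\varphi'(\theta)+\theta\varphi''(\theta)\big)+O(N^{-3/2}).$$

Fix $N$ so large that this is negative, and fix $b$ with $\mathbb E\varphi(R_j)<b<\varphi(\theta)$. By the law of large numbers, $\mathbb P(g_k(\mathbf R)>b)\to0$. Hence $\mathbb P(g_k(\mathbf R)>b\mid\mathbf X)\le\alpha$ with probability tending to one. Since $g_k$ is nondecreasing, on that event $B_\alpha\le b<\varphi(\theta)$. □

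This failure occurs in an MDP. Move uniformly to one of $k$ branches. In branch $j$, toss coin $j$ twice and pay one unit if a head appears. Then $\varphi(\theta)=2\theta-\theta^2$, which violates the condition for $\theta>1/2$. A general MDP therefore requires a modification of the bound.

## 4. Exact confidence bounds: general case.

In this section we treat every coin-driven uncertain MDP, with a finite or an infinite horizon. The only obstacle to convexity in (1) is the factor $1-\theta_j$. We replace it by its tangent in logarithmic coordinates.

Choose an *anchor* $\boldsymbol\theta^0\in[0,1)^k$ independently of the tosses, and define

$$\tau_j(\theta)\triangleq(1-\theta_j^0)\Big(\frac{\theta_j^0}{\theta}\Big)^{\theta_j^0/(1-\theta_j^0)},$$

with $\tau_j\equiv1$ if $\theta_j^0=0$. The function $\tau_j$ is nonincreasing. Since $\theta^{\theta_j^0}(1-\theta)^{1-\theta_j^0}$ is maximized at $\theta_j^0$,

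$$1-\theta\le\tau_j(\theta),\qquad\text{with equality at }\theta=\theta_j^0.\tag{5}$$

We also allow incomplete data. An arbitrary, possibly adaptive, rule reveals some of the first $N_j$ tosses of coin $j$. Let $x_j$ and $\bar x_j$ be the numbers of heads and tails revealed.

**Definition 4.1.** *Let $\hat L_j\triangleq U_{j,x_j}$ and $\hat R_j\triangleq U_{j,N_j-\bar x_j+1}$. The* anchored cost *and the* anchored bound *are*

$$W\triangleq G\big(\hat{\mathbf R},\boldsymbol\tau(\hat{\mathbf L})\big),\qquad\hat B_\alpha\triangleq\inf\{b\in\mathbb R\mid\mathbb P(W>b\mid\text{data})\le\alpha\}.$$

In words, we draw a random interval for each coin and run the usual backward induction with slightly enlarged weights. The value $+\infty$ is allowed.

**Theorem 4.1.** *Under Assumption 2.1, for every coin-driven uncertain MDP, every anchor, every $\boldsymbol\theta^*\in[0,1]^k$ and every $\alpha\in(0,1)$,*

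$$\mathbb P\big(u(\boldsymbol\theta^*)\le\hat B_\alpha\big)\ge1-\alpha.$$

*Proof.* We have $x_j\le X_j\le N_j-\bar x_j$, and hence $\hat L_j\le L_j$ and $\hat R_j\ge R_j$. By monotonicity, revealing the missing tosses can only decrease $\hat B_\alpha$. We may therefore assume that the data are complete, so that $W=G(\mathbf R,\boldsymbol\tau(\mathbf L))$.

Suppose first that $T<\infty$ and $\boldsymbol\theta^*\in(0,1)^k$. On the open cube define

$$g(\boldsymbol\theta)\triangleq G(\boldsymbol\theta,\boldsymbol\tau(\boldsymbol\theta)).$$

This function is finite, and $g\ge u$ by (5). With $\mathbf y=\log\boldsymbol\theta$, each weight $w_{s,i}(\boldsymbol\theta,\boldsymbol\tau(\boldsymbol\theta))$ is the exponential of an affine function of $\mathbf y$.

Consider the class of suprema of nonnegative combinations of such exponentials. It is closed under sums, suprema, nonnegative multiples and multiplication by one such exponential. Backward induction in (1) shows that $g$ belongs to this class. Thus $g$ is convex in $\mathbf y$, and so is scale-convex.

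Let $M$ be the monomial given by Lemma 3.4, and let $\boldsymbol\Theta$ be its corner. For every $\boldsymbol\theta$ in the open box $\prod_j(L_j,R_j)$, monotonicity gives

$$W\ge g(\boldsymbol\theta)\ge u(\boldsymbol\theta^*)+\log\frac{M(\boldsymbol\theta)}{M(\boldsymbol\theta^*)}.$$

Letting $\boldsymbol\theta\to\boldsymbol\Theta$, we see that $M(\boldsymbol\Theta)\ge M(\boldsymbol\theta^*)$ implies $W\ge u(\boldsymbol\theta^*)$. Consequently $\hat B_\alpha<u(\boldsymbol\theta^*)$ implies $p(\mathbf X)\le\alpha$. By Lemma 3.3, this has probability at most $\alpha$.

Next let $T=\infty$, and let $u_{T'}$ be the cost truncated at stage $T'$. The infinite-horizon bound $\hat B_\alpha$ is at least the truncated one, so $\mathbb P(\hat B_\alpha<u_{T'}(\boldsymbol\theta^*))\le\alpha$. As $T'\to\infty$, these events increase to $\{\hat B_\alpha<u(\boldsymbol\theta^*)\}$.

Finally let $\boldsymbol\theta^*$ be a boundary point. Let $E$ be the finite set of count vectors for which $\hat B_\alpha<u(\boldsymbol\theta^*)$. By continuity of $u$, we have $\hat B_\alpha<u(\boldsymbol\theta)$ on $E$ for all interior $\boldsymbol\theta$ close to $\boldsymbol\theta^*$. Hence $\mathbb P_{\boldsymbol\theta}(\mathbf X\in E)\le\alpha$ for these $\boldsymbol\theta$. This probability is a polynomial in $\boldsymbol\theta$, so the inequality also holds at $\boldsymbol\theta^*$. □

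**Corollary 4.1.** *Let $T<\infty$. An exact $(1-\alpha)$ upper confidence bound on $u(\boldsymbol\theta^*)$ is obtained from $m=\lceil1/\alpha\rceil-1$ backward inductions. Each solves one linear maximization over each set $\mathcal P_s^i$ per stage.*

*Proof.* Draw $m$ independent copies of $W$, given the data, and return the largest. The proof of Corollary 3.1 applies with Theorem 4.1 in place of Theorem 3.1. If a weight is infinite we may return $+\infty$, which only increases the bound. □

For $T=\infty$ one can truncate the recursion with the terminal cost $c_{\max}/(1-\gamma)$, where $c_{\max}$ bounds the stage costs. This increases $u$, and the proof of Theorem 4.1 allows any nonnegative constant terminal cost.

A poor anchor makes the bound larger but never invalid. The next theorem shows that a rough anchor already makes the loss negligible. Let $z_\alpha$ be the $(1-\alpha)$-quantile of the standard normal law, and let $\hat\theta_j=X_j/N_j$.

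**Theorem 4.2.** *Fix the model, the strategy and $\boldsymbol\theta^*\in(0,1)^k$, and assume that $u$ is differentiable at $\boldsymbol\theta^*$. Let $N\to\infty$ with $N_j/N\to\kappa_j\in(0,\infty)$. Assume that the data are complete with probability tending to one, and that $\boldsymbol\theta^0-\boldsymbol\theta^*=o_P(N^{-1/4})$. Then*

$$
\hat B_\alpha=u(\hat{\boldsymbol\theta})+\frac{z_\alpha}{\sqrt N}\Big(\sum_{j=1}^k\sigma_j^2\Big)^{1/2}+o_P(N^{-1/2}),\qquad\text{where }\ \sigma_j\triangleq|\partial_ju(\boldsymbol\theta^*)|\sqrt{\frac{\theta_j^*(1-\theta_j^*)}{\kappa_j}}.
$$

*Proof.* We may assume complete data. The function $G$ is Lipschitz near $(\boldsymbol\theta^*,\mathbf 1-\boldsymbol\theta^*)$. For finite $T$ this follows by induction in (1). For $T=\infty$, take a neighborhood on which $\gamma\sum_iw_{s,i}\le\gamma'<1$ for all $s$. There the values in (1) are bounded and each step is a $\gamma'$-contraction, so the same induction gives a constant independent of the horizon.

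Under the joint law of the data and the uniform variables, $R_j-L_j=O_P(N^{-1})$ and $L_j-\theta_j^*=O_P(N^{-1/2})$. Since $\tau_j$ is tangent to $1-\theta$ at $\theta_j^0$,

$$\tau_j(L_j)-(1-R_j)=O_P\big((L_j-\theta_j^0)^2\big)+(R_j-L_j)=o_P(N^{-1/2}).$$

Therefore $W=u(\mathbf R)+o_P(N^{-1/2})$. Differentiability at $\boldsymbol\theta^*$ then gives

$$\sqrt N\big(W-u(\hat{\boldsymbol\theta})\big)=\nabla u(\boldsymbol\theta^*)^\top\sqrt N(\mathbf R-\hat{\boldsymbol\theta})+o_P(1).$$

Given the data, the $R_j$ are independent uniform order statistics. By the central limit theorem for sample quantiles, the conditional law of $\sqrt N(R_j-\hat\theta_j)$ converges in probability to the centered normal law with variance $\theta_j^*(1-\theta_j^*)/\kappa_j$. By Markov's inequality, the $o_P(1)$ term is also negligible conditionally on the data.

The conditional law of $\sqrt N(W-u(\hat{\boldsymbol\theta}))$ thus converges in probability to the centered normal law with variance $\sum_j\sigma_j^2$. Its $(1-\alpha)$-quantile converges as well. □

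The quantity $\sum_j\sigma_j^2$ is the Cramér–Rao variance for estimating $u(\boldsymbol\theta^*)$. The anchored bound is therefore the efficient normal bound to first order, while remaining valid at every sample size. A pilot sample of $N^{2/3}$ tosses per coin meets the condition on the anchor. The same pilot can supply the sample sizes and the strategy, for example the S-robust strategy of [21] at the estimated levels.

For comparison, let $\alpha<1/2$ and maximize $u$ over the box $\prod_j[l_j(1-\alpha),r_j(1-\alpha)]$. The first-order margin is $z_\alpha\sum_j\sigma_j/\sqrt N$. When the $\sigma_j$ are equal, this is $\sqrt k$ times the margin in Theorem 4.2, even before the box is enlarged by a union bound.

## 5. Concluding remarks.

We asked when confidence sets for separate parameters may be combined as though they described independent random parameters. For binomial data, the combination is exact for every cost that is convex in a suitable scale, and it can fail completely otherwise. A tangent majorant extends the guarantee to all finite MDPs and to the nested-set model with estimated levels. The distributionally robust approach can thus let estimation errors average out across states and still give a finite-sample guarantee about the true system.

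Our results have three limitations. First, the guarantee is not uniform over strategies, so a strategy may not be optimized on the data that certify it. Second, outside the convex case, efficiency depends on an anchor chosen in advance. Third, a transition with more than two outcomes is split into coins with preassigned sample sizes. It would be interesting to know whether Theorem 3.1 holds for multinomial counts directly, with the Dirichlet distribution in place of the beta distribution.
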